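# Conflict Size Determines the Competitive Ratio of Dynamic Provisioning for Coupled Equipment

Claude

*Autonomous unpublished manuscript*

## Abstract

A data center with on-site generation switches several kinds of equipment whose states constrain one another. We determine which couplings can be managed online with a loss that does not grow with the number of units. In our model, each unit has at most $q$ states and pays its own fixed cost for every change of state. In each slot an adversary applies rules from a fixed catalog to units of its choice. A rule is either mandatory or may be broken at a posted price. Let $m\ge2$ be the supremum of the sizes of minimal unsatisfiable sets of such constraints. All ratios are worst-case over fleets and allow an additive constant.

For on/off units and finite $m$, the optimal deterministic competitive ratio is exactly $2m-1$ when all rules are priced. It is exactly $m-1$ when all rules are mandatory, and then randomization does not improve it. For any $q$, finite $m$ and any mix of rules, both the deterministic and the randomized ratio equal $m$ up to a factor depending only on $q$. If a finite catalog has $m=\infty$, then on $n$ units with unequal switching costs the deterministic ratio is $2^{\Theta(n)}$ and the randomized ratio is $\Omega(n)$. The deterministic ratio of a finite catalog is therefore either constant or exponential, and it is constant exactly when the catalog has finite duality.

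## 1. Introduction

Servers, generators and chillers are costly both to start and to leave running, and the state of each affects what the others should do. Tu, Lu, Chen and Sitaraman [1] formulated this difficulty for servers and generators. Either subsystem alone has a simple break-even algorithm, with competitive ratio 2 for servers and at most 3 for generators. They identified the coupling as the obstacle to the joint problem, and solved the two parts in sequence. The resulting guarantee grows with the spread between grid and on-site prices.

Their model has one coupling: an active server draws power. A real facility has more. A request may be served by either of two servers, two servers may share a breaker, and a running generator may need a minimum load. Which couplings are harmless to an online controller, and how much does each cost?

We answer with one parameter. A *conflict* is a set of requirements that cannot all be met, although every proper subset can. For example, "this server must be on", "it needs that generator" and "that generator should be off" form a conflict of size three. The largest conflict is a static object that involves neither time nor switching costs, yet it governs the competitive ratio.

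**Online vs. Offline Algorithms.** An online algorithm sees the requirements of the current slot and then chooses the states of all units. It is $\gamma$-competitive if its cost is at most $\gamma\cdot\mathrm{OPT}+O(1)$ on every input. Here $\mathrm{OPT}$ is the offline optimum, and the additive term may depend on the equipment but not on the input. For randomized algorithms we use expected cost against an oblivious adversary.

**Our Contributions.** Let $m$ be the supremum of the sizes of conflicts. Table 1 collects the results.

- When $m$ is finite, we show that every unsatisfiable set of constraints is explained by a tree of a special form (Theorem 1).
- We give an algorithm in which each unit keeps a bounded number of break-even accounts (Theorem 2). For on/off units and finite $m$ it is optimal among deterministic algorithms, whatever the rules and their arity (Theorem 3).
- For finite $m$, randomization gains at most a factor depending on the number of states per unit. For on/off units with mandatory rules it gains nothing (Theorem 4).
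- Every finite catalog with $m=\infty$ forces an exponential deterministic ratio on suitable fleets (Theorem 5). No intermediate growth rate occurs.
- The ratios of concrete data center models can be read off from their conflicts (Section 6). For instance, replicated workloads and shared breakers each admit a constant ratio, but their combination does not.

| Catalog | Deterministic | Randomized |
|---|---|---|
| On/off, all rules priced, $m<\infty$ | $2m-1$ | between $m-1$ and $2m-1$ |
| On/off, all rules mandatory, $m<\infty$ | $m-1$ | $m-1$ |
| At most $q$ states, $m<\infty$ | $\Theta_q(m)$ | $\Theta_q(m)$ |
| Finite catalog, $m=\infty$, $n$ units | $2^{\Theta(n)}$ | $\Omega(n)$ |

*Table 1: Optimal competitive ratios, in the worst case over fleets.*

## 2. The Coupled Provisioning Problem

### 2.1 Model Assumptions

**Equipment model.** There are finitely many *types* of equipment. Type $\sigma$ has a nonempty set $A_\sigma$ of at most $q$ states, where $q\ge2$. The on/off case is $q=2$. A *fleet* is a finite set of *units*. Unit $v$ has a type and pays $\beta_v>0$ whenever it changes state. For an on/off unit, a start-up cost $\beta$ is equivalent to a cost $\beta/2$ per change, up to an additive constant.

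**Coupling model.** A *rule* is a relation $R\subseteq A_{\sigma_1}\times\dots\times A_{\sigma_r}$ with $r\ge1$, declared either *mandatory* or *priced*. A *catalog* $\Gamma$ is a set of rules, possibly infinite. A *constraint* $R(v_1,\dots,v_r)$ applies a rule to units of the right types, with repetitions allowed. An assignment $x$ satisfies it if $(x_{v_1},\dots,x_{v_r})\in R$.

**Input model.** In slot $t$, finitely many constraints are posted with prices $p_t(c)\in(0,\infty]$. Mandatory constraints have price $\infty$. We consider only inputs with finite offline cost.

### 2.2 Problem Formulation

Starting from a given state $x(0)$, we minimize
$$
\sum_t\Big(\sum_{c\text{ posted at }t,\ \text{violated by }x(t)}p_t(c)\;+\sum_{v:\ x_v(t)\ne x_v(t-1)}\beta_v\Big).
$$
The optimal ratio of a catalog is the supremum, over fleets, of the best competitive ratio for that fleet.

A *conflict* is a minimal unsatisfiable finite set of constraints, on any fleet. Its *size* is its number of constraints. Its *weight* counts mandatory constraints once and priced constraints twice. Define
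$$
m=\sup_{\text{conflicts }C}|C|,\qquad K=\sup_{\text{conflicts }C}\mathrm{weight}(C)-1 .
$$
We assume $m\ge2$ to exclude trivial catalogs. Then $m-1\le K\le 2m-1$. The left bound is attained when all rules are mandatory, and the right when all are priced. For a finite catalog, the condition $m<\infty$ is known as *finite duality*, and it is decidable [7].

**Remark.** Our lower bounds survive any finite look-ahead, because empty slots can be inserted between requests. This differs from [1], where a positive minimum price makes look-ahead useful.

## 3. A Useful Structure of Conflicts

The *incidence graph* of a set of constraints joins each constraint to its units, with one edge per position. The set is a *tree* if this multigraph is a tree. A *homomorphism* $G\to G'$ is a type-preserving map of units that sends every constraint of $G$ to a constraint of $G'$ with the same rule. If $G$ is unsatisfiable, so is its image.

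A *view* of type $\sigma$ is a map $\rho:A_\sigma\to A_\sigma$ with $\rho\circ\rho=\rho$. It groups the states and selects a representative of each group. Views of different types are regarded as different.

**Definition 1.** A *prime pattern* of a rule $R$ is a list $(\rho_1,a_1;\dots;\rho_r,a_r)$ of views and states $a_i\in\operatorname{Im}\rho_i$ such that:

- **(P1)** no tuple $b\in R$ has $\rho_i(b_i)=a_i$ for all $i$;
- **(P2)** every tuple of $\prod_i\operatorname{Im}\rho_i$ other than $(a_1,\dots,a_r)$ lies in $R$.

Seen through these views, the rule forbids exactly one combination.

**Definition 2.** A *prime tree* is a tree in which each unit $u$ has a view $\rho_u$ and a bijection $c\mapsto a(u,c)$ from the constraints containing $u$ onto $\operatorname{Im}\rho_u$. For every constraint $c=R(u_1,\dots,u_r)$, the list $(\rho_{u_i},a(u_i,c))_i$ must be a prime pattern of $R$. Unit $u$ in state $b$ *points to* $c$ if $\rho_u(b)=a(u,c)$.

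**Theorem 1.** *Suppose $m<\infty$. Every prime tree is a conflict, and every finite unsatisfiable set of constraints receives a homomorphism from a prime tree. Consequently, $m$ is the largest size of a prime tree and $K+1$ is the largest weight of one.*

*Proof.* See Appendix A. ∎

## 4. Online Algorithms for Catalogs with Bounded Conflicts

### 4.1 Online algorithm METER

Call a view or prime pattern *live* if it occurs in some prime tree. For each unit $v$ and each live view $\rho$ of its type, we keep a *meter* $\mu=(v,\rho)$. It has an account $\Pi_\mu(a)$, initially zero, for each $a\in\operatorname{Im}\rho$. It also has a pointer $\xi_\mu\in\operatorname{Im}\rho$. The *profile* of a unit is the list of its pointers. A pattern $(\rho_i,a_i)_i$ of $R$ is *hit* at $R(v_1,\dots,v_r)$ if $\xi_{(v_i,\rho_i)}=a_i$ for all $i$.

A *decoder* maps profiles to states so that every constraint at which no live pattern is hit is satisfied. Lemma 3 shows that a decoder exists and depends only on the catalog.

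> **Algorithm 1: METER, at slot $t$**
>
> 1. Give each posted constraint $c$ the budget $p_t(c)$.
> 2. While some posted $c=R(v_1,\dots,v_r)$ has budget left and a live pattern $(\rho_i,a_i)_i$ of $R$ is hit at $c$:
>    - Spend the budget at unit rate. For each position $i$, charge $\Pi_{(v_i,\rho_i)}(a_i)$ at unit rate.
>    - Stop when the budget is exhausted or some meter $\mu=(v,\rho)$ has $\Pi_\mu(\xi_\mu)-\min_a\Pi_\mu(a)=\beta_v$.
>    - Move the pointer of each such meter to a smallest account.
> 3. Put each unit in the state decoded from its profile.

Let $g$ be the largest number of non-constant live views of one type. Then $g\le q^q$. For on/off units $g=1$, because the identity is the only non-constant view.

**Theorem 2.** *If $m<\infty$, METER terminates in every slot and is $gK$-competitive on every fleet. In particular, it is $K$-competitive for on/off units.*

*Proof.* See Appendix B. ∎

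The accounts of each meter stay nearly equal. This lets the analysis assemble the charges into prime trees, each of which certifies some offline cost.

### 4.2 Optimality

**Theorem 3.** *If $m<\infty$, no deterministic algorithm has ratio below $K$. This holds on the units of any prime tree of largest weight, for every choice of their switching costs.*

*Proof.* See Appendix C. ∎

Thus $K$ is the exact deterministic ratio of every on/off catalog with $m<\infty$. To defeat randomized algorithms we use many copies of the tree and keep rewiring them.

**Theorem 4.** *If $m<\infty$, the optimal randomized ratio is at least $(m-1)/(2(q-1))$. For on/off units it is at least $m-1$.*

*Proof.* See Appendix D. ∎

## 5. Catalogs with Unbounded Conflicts

A finite catalog with arbitrarily large conflicts can force two groups of units to agree on a bit. Such groups can be connected in any pattern, and each additional group doubles the deterministic lower bound.

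**Theorem 5.** *Let $\Gamma$ be finite with $m=\infty$. There is $\alpha>0$ such that, for all large $n$, some fleet of $n$ units has deterministic ratio at least $2^{\alpha n}$, and some fleet of $n$ units has randomized ratio at least $\alpha n$.*

*Proof.* See Appendix E. ∎

These fleets have widely separated switching costs. Every metrical task system with $N$ states has a deterministic $(2N-1)$-competitive algorithm [5]. Hence $2q^n-1$ is always achievable, and the deterministic ratio is $2^{\Theta(n)}$.

An infinite catalog with $m=\infty$ has finite subcatalogs with infinite or arbitrarily large $m$. Theorems 2, 4 and 5 therefore give the following for every catalog, with or without randomization: *a ratio independent of the fleet exists if and only if $m<\infty$.*

## 6. Application to Data Centers

Write $x$ for servers and $y$ for generators, with 1 meaning on. In Table 2, demand rules are mandatory and all other rules are priced.

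| Catalog | Optimal deterministic ratio |
|---|---|
| Servers: demand $x=1$, idling cost $x=0$ | $2$ |
| Generators: $y=1$, $y=0$ | $3$ |
| Hybrid: both of the above, and power $x\le y$ | $4$ |
| Hybrid, with demand $x_1+\dots+x_a\ge1$ and feeds $x\le y_1+\dots+y_b$ | $2a(b+1)$ |
| Hybrid, with breakers $x+x'\le1$ | $4$ |
| Hybrid, with demand $x+x'\ge1$ and breakers | $2^{\Theta(n)}$ |
| Hybrid, with minimum load $y\le x$ | $2^{\Theta(n)}$ |

*Table 2: Ratios with arbitrary switching costs and wiring that may change in every slot.*

The data center cost minimization problem DCM of [1] embeds in the hybrid catalog.

**Theorem 6.** *The entries of Table 2 are correct. For any given numbers of servers and generators, METER yields a 4-competitive algorithm for DCM without look-ahead.*

*Proof.* See Appendix F. ∎

For comparison, the guarantee of [1] without look-ahead is $6\theta-4$. Here $\theta=P_{\max}/(c_o+c_m/L)$ is the ratio of the highest grid price to the lowest on-site price. Theorem 6 is better when $\theta>4/3$.

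## 7. Related Work

Right-sizing of servers is studied in [3, 4], generator scheduling in [2], and their combination in [1]. Each of these works treats one particular coupling. General frameworks cover monotone covering constraints [11], fractional covering and packing with movement costs [12, 13], and convex costs, where the ratio is linear in the dimension [14, 15]. We know of no earlier classification of discrete couplings by whether their ratio is independent of the number of units.

Borodin, Linial and Saks [5] proved the ratio $2N-1$ for task systems with $N$ states. In our formula, conflict size takes the place of the number of states. A meter is a work function on a uniform metric, and Appendix C uses the classical averaging over several offline schedules. Charging all members of a violated constraint equally is the local-ratio idea, used online in [11].

Finite duality was developed by Nešetřil and Tardif [8], whose duals of trees are built from pointers like ours. Larose, Loten and Tardif [7] characterized it. Lemma 9 adapts their argument, which is also used for hardness reductions in [9]. Wang and Yoshida [10] recently found finite duality in a dichotomy for the average sensitivity of Boolean solvers, an offline notion.

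Tang and Zhang [17] proved the randomized lower bound 2 for online vertex cover, using the construction of Assadi, Jiang and Xiang [16]. Appendix D shares with them the hidden random path and the coupled gambler's-ruin walks. It needs additional arguments because our decisions are reversible and our conflicts are arbitrary trees. Appendix E draws on the $2^k-1$ bound for generalized server problems [18], recursion over two-state systems [19], and escape prices [20].

## 8. Conclusions

The largest conflict among a facility's rules determines what online operation costs. It gives the exact deterministic ratio for on/off equipment, and the ratio up to a factor depending on $q$ in general. For a finite catalog, unbounded conflicts make the deterministic ratio exponential.

Three questions remain. We have not determined the best dependence on $q$, or the exact randomized ratio for priced rules. We also make no polynomial-time claim for METER, whose number of iterations depends on the ratios between switching costs.

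# Appendix

## A. Proof of Theorem 1

We first show that prime trees are conflicts, and then construct them. In a tree, the *branch* $B(u,c)$ consists of the constraints reached from unit $u$ through its constraint $c$. The branch *excludes* a state of $u$ if it has no solution with $u$ in that state.

**Lemma 1.** *If each unit of a tree points to one of its constraints, then some constraint has all its units pointing to it.*

*Proof.* Start at any constraint. While one of its units points to another constraint, walk there. The walk never backtracks, so it stops. ∎

We call such a constraint a *sink*. In a prime tree a sink is violated, by (P1), so the tree is unsatisfiable.

For a constraint $c$, let $z^c$ give each unit $u$ the state $a(u,c')$, where $c'$ is the first constraint on the path from $u$ to $c$. Every constraint other than $c$ has a unit pointing away from it, and is satisfied by (P2). Hence a prime tree is a conflict.

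For the converse we use the following result ([6, Theorem 5], as stated in [7, Lemma 2.1], applied to the disjoint union of the state sets). *For every finite unsatisfiable $G$ and every $\ell$, there is a finite unsatisfiable $G'$ with a homomorphism to $G$ whose incidence graph has no cycle of length at most $\ell$.*

**Lemma 2.** *If the incidence graphs of all conflicts have diameter at most $\delta$, then every finite unsatisfiable $G$ receives a homomorphism from a conflict that is a tree.*

*Proof.* Take $\ell=2\delta+1$ and any conflict inside $G'$. A connected graph of diameter at most $\delta$ that has a cycle has one of length at most $2\delta+1$. So this conflict is a tree. ∎

Conflicts are connected, so Lemma 2 applies when $m<\infty$. Among the tree conflicts that map to $G$, let $T$ have the most constraints. We give $T$ the structure of a prime tree.

**Step 1: representatives.** Form a set $T^+$ whose units are the pairs $(u,c)$, where $c$ is a constraint of $T$ containing $u$. For each $c=R(u_1,\dots,u_r)$ in $T$, include all constraints
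$$R\big((u_1,c_1),\dots,(u_r,c_r)\big)\quad\text{with }(c_1,\dots,c_r)\ne(c,\dots,c).$$

We claim that $T^+$ is satisfiable. Otherwise a tree conflict $T'$ maps to $T^+$, and by projection to $T$. Its image in $T$ is unsatisfiable, so it is all of $T$. By the maximality of $T$, the map $T'\to T$ is a bijection on constraints. A tree has $1+\sum_c(\operatorname{arity}(c)-1)$ units, so the map is also a bijection on units. Thus $T'\to T^+$ chooses a pointer for each unit of $T$ with no sink, contradicting Lemma 1.

Let $a(u,c)$ be the state of $(u,c)$ in a solution of $T^+$.

**Step 2: views.** If $c'\ne c$, then $B(u,c')$ does not exclude $a(u,c)$. To see this, give every other unit $w$ of that branch the state $a(w,c'')$, where $c''$ is the first constraint on its path to $u$. In each constraint of the branch, the unit nearest $u$ uses the state belonging to a different constraint. So the branch is satisfied by Step 1. Since $T$ is unsatisfiable, $B(u,c)$ does exclude $a(u,c)$.

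Root $T$ at a unit. For a state $b$ of $u$, let $\mathrm{ptr}_u(b)$ be a child constraint whose branch excludes $b$, if there is one. Otherwise let it be the parent constraint. At the root the first case always applies.

By the previous paragraph, $\mathrm{ptr}_u(a(u,c))=c$. Hence $\rho_u(b)=a(u,\mathrm{ptr}_u(b))$ is a view, and $c\mapsto a(u,c)$ is a bijection onto its image.

**Step 3: primality.** Property (P2) holds by Step 1. For (P1), suppose a tuple satisfying $c$ has all its units pointing to $c$. No child branch of a child unit of $c$ excludes that unit's state. So the tuple extends to a solution of $B(u,c)$, where $u$ is the parent unit of $c$. But $u$ points to its child $c$ only when that branch excludes its state, a contradiction.

Finally, a homomorphism from a prime tree to a conflict is surjective on constraints. The prime tree therefore has at least the size and weight of the conflict. ∎

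## B. Proof of Theorem 2

**Lemma 3.** *A decoder exists.*

*Proof.* Regard the finitely many pairs (type, profile) as units. Let $G$ contain every constraint on them at which no live pattern is hit. A decoder is exactly a solution of $G$.

If there is none, some finite subset of $G$ is unsatisfiable, since there are only finitely many assignments. Theorem 1 gives a homomorphism $h$ from a prime tree to $G$. Let each unit $u$ point to the constraint $c$ for which $a(u,c)$ is the $\rho_u$-coordinate of $h(u)$. By Lemma 1 there is a sink. Its pattern is live and is hit at its image, a contradiction. ∎

Fix any moment of the execution, possibly inside a slot. Let $Y$ be the total budget spent, and $Y_p$ the part spent on priced rules. For a meter $\mu$, let $k_\mu$ be its number of accounts and $f_\mu$ its largest account. Put
$$F=\sum_\mu(k_\mu-1)f_\mu .$$

The accounts of $\mu=(v,\rho)$ always differ by at most $\beta_v$. The value $\Pi_\mu(\xi_\mu)$ receives every charge to $\mu$ and drops by $\beta_v$ at each pointer move. Therefore
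$$\beta_v\cdot\#\{\text{moves of }\mu\}=\sum_a\Pi_\mu(a)-\Pi_\mu(\xi_\mu)\le(k_\mu-1)f_\mu .\tag{1}$$

After the first slot, a unit switches only if one of its pointers moves. A constraint left violated has spent its whole budget. Hence
$$\mathrm{cost}(\mathrm{METER})\le Y_p+F+O(1).\tag{2}$$

**Lemma 4.** $Y-F\le g\cdot\mathrm{OPT}$.

*Proof.* Let $z$ be an optimal schedule, and let $\mathrm{sw}_v$ be its switching cost at $v$. Call a charge to $(v,\rho)$ in slot $t$ *missed* if it goes to an account other than $\rho(z_v(t))$.

If $z(t)$ satisfies $c$, then by (P1) spending on $c$ produces missed charge at rate at least one. Otherwise $z$ pays $p_t(c)$, which bounds the spending on $c$. So $Y$ is at most the penalties of $z$ plus the total missed charge.

The value $\Pi_\mu(\rho(z_v))$ grows only through charges that are not missed, and by at most $\beta_v$ when $z$ switches $v$. It is at least $\min_a\Pi_\mu(a)$. Thus the missed charge of $\mu$ is at most
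$$\sum_a\Pi_\mu(a)-\min_a\Pi_\mu(a)+\mathrm{sw}_v\le(k_\mu-1)f_\mu+\mathrm{sw}_v .$$
A meter with one account misses nothing, and each unit has at most $g$ other meters. Summing proves the lemma. ∎

**Lemma 5.** *There is $E\ge0$, bounded by a constant of the fleet, such that*
$$Y_p+F\le K\,(Y+E-F)\qquad\text{and}\qquad Y\le m\,(Y+E-F).$$

*Proof.* Give each live pattern an *amount* equal to the budget spent on it. Let $f_\rho$ be the sum of $f_\mu$ over the meters with view $\rho$.

For $a\in\operatorname{Im}\rho$, add up the amounts of the patterns containing $(\rho,a)$, with multiplicity. The total is $f_\rho-e(\rho,a)$, where $0\le e(\rho,a)\le\sum_v\beta_v$. Add a fictitious one-position pattern $(\rho,a)$, called a *cap*, with amount $e(\rho,a)$ and weight one. Let $E$ be the total amount of the caps. The amounts are now *balanced*: for every $a\in\operatorname{Im}\rho$, the total at $(\rho,a)$ is $f_\rho$.

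Grow a tree from any pattern of positive amount, placing a new unit with the prescribed view at each position. Whenever a unit with view $\rho$ has no pattern attached for some $a\in\operatorname{Im}\rho$, attach one of positive amount that contains $(\rho,a)$. Its other positions get new units. Such a pattern exists by balance.

At any stage we can complete this tree to a prime tree. Remove the caps, and fill each vacant pair $(u,a)$ with the corresponding branch of a prime tree in which the live view $\rho_u$ occurs. This decreases neither size nor weight. So the growth stops, at a tree with $\ell\le m$ patterns and weight at most $K+1$. Counting edges shows that its units satisfy $\sum_u(|\operatorname{Im}\rho_u|-1)=\ell-1$.

Subtract the largest multiple of this tree that keeps all amounts nonnegative. Reduce each $f_\rho$ by the same multiple of the number of its units with view $\rho$. Balance is preserved and one amount becomes zero.

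Repeating until nothing is left gives trees with multipliers $\lambda_j$, having $\ell_j$ patterns of which $s_j$ are priced, such that
$$Y+E=\sum_j\lambda_j\ell_j,\qquad F=\sum_j\lambda_j(\ell_j-1),\qquad Y_p=\sum_j\lambda_js_j .$$
Thus $\sum_j\lambda_j=Y+E-F$. The claims follow from $s_j+\ell_j-1\le K$ and $\ell_j\le m$. ∎

Lemmas 4 and 5 bound $Y$ and $F$ at all moments. So every iteration has finite duration, and (1) bounds the number of pointer moves. Each iteration ends with a move or an exhausted budget, so the loop terminates. Finally, (2) and the two lemmas give $\mathrm{cost}(\mathrm{METER})\le gK\cdot\mathrm{OPT}+O(1)$. ∎

## C. Proof of Theorem 3

Let $T$ be a prime tree of weight $K+1$, with $s$ priced constraints. The adversary tracks a sink $c$ of the algorithm's current state. It posts only $c$, at price $\varepsilon$ if $c$ is priced and $\infty$ otherwise. After the algorithm responds, the adversary finds the next sink by the walk of Lemma 1, starting from $c$.

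If $c$ and $c'$ share a unit $u$, then $z^c$ and $z^{c'}$ differ only at $u$. Give the step from $c$ to $c'$ length $\beta_u$. Let $\Phi$ be the sum of $\beta_u$ over the units that do not point toward the tracked constraint. A step through $u$ lowers $\Phi$ by $\beta_u$. A switch by the algorithm raises $\Phi$ by at most its cost. Hence the total length of the walk is at most the algorithm's switching cost plus $O(1)$.

We maintain $K=(|T|-1)+s$ offline schedules.

- One schedule occupies $z^{c'}$ for each untracked $c'$. When the walk steps from $c$ to $c'$, the schedule at $z^{c'}$ moves to $z^c$. These schedules pay no penalties, and their total cost is at most the length of the walk plus $O(1)$.
- For each priced $c$, one schedule stays at $z^c$. Together these pay $\varepsilon$ in each slot where a priced constraint is posted. In such a slot the algorithm pays $\varepsilon$ or switches a unit.

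Writing $\mathrm{ALG}$ for the algorithm's cost, we obtain
$$K\cdot\mathrm{OPT}\le\Big(1+\frac{\varepsilon}{\min_v\beta_v}\Big)\mathrm{ALG}+O(1).$$
The algorithm pays at least $\min(\varepsilon,\min_v\beta_v)$ per slot, so $\mathrm{ALG}$ is unbounded. Letting $\varepsilon\to0$ proves the theorem. ∎

## D. Proof of Theorem 4

We reduce to a game on a tree and then bound the ratio of that game.

The *orientation game* is played on an ordinary tree $H$ with $D\ge1$ edges. Each edge has finitely many *copies*. A copy points to one end of its edge, and reversing it costs one. A *request* at a vertex $c$ names one copy of every edge at $c$, and requires at least one of them to point away from $c$. In each slot a satisfiable set of requests is posted and must be met.

**Lemma 6.** *The catalog simulates an orientation game with $D\ge(m-1)/(2(q-1))$, and with $D=m-1$ if $q=2$. The offline overhead per slot can be made arbitrarily small.*

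*Proof.* Take a prime tree with $m$ constraints. Call a unit *inner* if it lies in at least two constraints. Since $\sum_u(|\operatorname{Im}\rho_u|-1)=m-1$, there are at least $(m-1)/(q-1)$ inner units.

A branch at $u$ is *deep* if it contains another inner unit. Let $U$ be the set of inner units with at most two deep branches. In the smallest subtree spanning the inner units, all leaves are inner units, and the degree of an inner unit is its number of deep branches. A tree has at least as many leaves as vertices of degree three or more. So $U$ contains at least half of the inner units. If $q=2$, it contains all $m-1$ of them.

For each $u\in U$, choose two of its constraints, $c_u$ and $c_u'$, including those that start deep branches. Delete the incidence edges $(u,c'_u)$. The components, called *blocks*, are the vertices of $H$, and $U$ is its edge set.

Represent each copy of $u$ by a unit of the type of $u$ with switching cost one. It points to the block containing the constraint to which its state points. For each possible request, create private units of negligible switching cost for the block's units outside $U$. To post the request, post the block's constraints on the named and private units at price $\infty$.

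If all named copies point into the block, Lemma 1 and (P1) give a violated constraint. So an online algorithm must meet the request.

An offline solution of the game uses only the states $a(u,c_u)$ and $a(u,c'_u)$. Suppose its named copy of $u^*$ points to a constraint $c^*$ outside the block. Set the private units as in $z^{c^*}$. For a constraint $c$ of the block, let $w$ be its unit on the path to $c^*$.

- If $w$ is private or is $u^*$, it does not point to $c$.
- Otherwise $w\in U$, and the path continues from $w$ into another constraint of the same block. Neither of these two constraints is $c'_w$. The second starts a deep branch, so it is $c_w$. Hence $c\notin\{c_w,c'_w\}$, and again $w$ does not point to $c$.

By (P2), every constraint of the block is satisfied. ∎

It remains to show that the orientation game has randomized ratio at least $D$, in the worst case over the number of copies.

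### D.1 The input distribution

Fix an integer $W\ge2$ and put $\Lambda=DW$. Let $\tau$ be large. Set $\varepsilon=1/(\tau(\Lambda+4\tau+1))$ and choose $N\ge(D/\varepsilon)^2$. A last parameter $\ell$ will be taken sufficiently large.

Build a rooted *scenario tree*. It has $\tau+1$ *epochs*, each consisting of $\ell$ levels of *probe nodes*. Consecutive epochs are separated by one level of *step nodes*, and the last epoch is followed by the leaves. A probe node has $N$ children and a step node has three.

A *script* $\omega$ gives each step node a bijection from its children to $\{-1,0,1\}$, and gives each leaf a number in $\{1,\dots,\Lambda\}$. Let $\Omega$ be the set of scripts, with the uniform measure. Write $\omega_\nu$ for the restriction of $\omega$ to the subtree of node $\nu$.

The copies of each edge of $H$ are the pairs $(\omega,h)$ with $h\in\{-\tau,\dots,\Lambda+\tau\}$. We divide all costs and counts of copies by $|\Omega|$, and call the scaled counts *masses*. The *position* of a copy at $\nu$ is $h+S$, where $S$ is the sum of the labels of $\omega$ on the path to $\nu$.

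Name the ends of each edge *low* and *high*. A copy is *up* if it points to the high end, and *down* otherwise. For a node $\nu$ and a leaf below it, define the *plan* of a copy by following its position from $\nu$ to that leaf:

- the plan is up if the position is at least $\Lambda$ before it is at most $0$;
- it is down if the reverse happens;
- if neither happens, it is up exactly when the leaf's number is at most the final position.

The plan depends on the copy only through $\omega_\nu$ and its position $x$ at $\nu$. For uniform $\omega_\nu$ the position is a martingale. So the plan is up with probability $\bar x/\Lambda$, where $\bar x$ is $x$ clipped to $[0,\Lambda]$.

In a *run*, the adversary descends along a uniformly random path, one node per slot. At node $\nu$ it posts every request that the plans meet for all leaves below $\nu$.

### D.2 The offline cost

The offline solution follows the plans for the true leaf, so it meets all requests. A plan changes only at a step, in one of two ways. Either the position goes from $0$ to $1$ and the new plan is up, or it goes from $\Lambda$ to $\Lambda-1$ and the new plan is down. Each script has exactly one copy at $0$ and one at $\Lambda$. The cost is therefore $2/(3\Lambda)$ per edge and step.

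Between runs, return to the state in which the copies with $h>0$ are up. Leaving and re-entering this state costs at most $2\Lambda+\mathbb E|S|\le2\Lambda+\sqrt\tau$ per edge. So a run costs at most
$$\frac{2\tau}{3W}+D(2\Lambda+\sqrt\tau).\tag{3}$$

### D.3 The online cost

Fix a deterministic algorithm and any state at the start of the run. A *class* consists of the copies of one edge at one position $x$. Its mass is at most one, and equals one when $0\le x\le\Lambda$.

The *slack* of the class at the low end is $\bar x$, and its slack at the high end is $\Lambda-\bar x$. Thus slack at an end is $\Lambda$ times the probability that the plan points away from it. A class is *heavy at $c$* if at least $\varepsilon$ of its mass points to $c$.

The algorithm's state is *exposed* if, for some vertex $c$, we can choose for every edge at $c$ a class heavy at $c$ so that the slacks at $c$ sum to at least $\Lambda$.

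**Lemma 7.** *If the state at a probe node is exposed, the next slot costs at least $\varepsilon/2$ in expectation.*

*Proof.* Let $r\le D$ classes witness the exposure, and fix a child $\nu$. We first couple restrictions $\zeta_1,\dots,\zeta_r$ to the subtree of $\nu$. Each will be uniform, and at every leaf one of the $r$ plans will point away from $c$.

Work downward, freezing a slack once it equals $0$ or $\Lambda$. If some slack reaches $\Lambda$, the goal is met below that node. Until then we keep the sum of the slacks constant, so at least two are unfrozen.

At a step node, split the unfrozen slacks into pairs and at most one triple. For each group draw a uniform bijection $\phi$ from the children to $\{-1,0,1\}$. A pair receives the increments $\phi$ and $-\phi$. A triple receives $\phi,\phi+1,\phi+2$, reduced modulo 3 to $\{-1,0,1\}$. In both cases the increments sum to zero at each child.

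At a leaf, an unfrozen slack $s$ yields a plan pointing away on an interval of $s$ of the $\Lambda$ possible numbers. Use cyclic shifts of one uniform number, arranged so that these intervals cover all outcomes.

Draw all remaining labels independently. Each label of $\zeta_i$ is uniform given the labels at earlier nodes, so $\zeta_i$ is uniform.

For every outcome of this coupling, any choice of copies from the $r$ classes with restrictions $\zeta_1,\dots,\zeta_r$ is a request posted at $\nu$. Let $I_i(\zeta)$ indicate that, after the slot, all copies of class $i$ with restriction $\zeta$ point away from $c$. Then $\sum_iI_i(\zeta_i)\ge1$, so $\sum_i\mathbb E I_i\ge1$.

Let $F_i\subseteq\Omega$ be the set of scripts having a copy in class $i$ that pointed to $c$ before the slot. Then $\Pr(F_i)\ge\varepsilon$. Put $g_{i,\nu}(\zeta)=\Pr(F_i\mid\omega_\nu=\zeta)$. The slot costs at least
$$\sum_i\mathbb E[I_i\,g_{i,\nu}]\ge\varepsilon-\sum_i\mathbb E\big|g_{i,\nu}-\Pr(F_i)\big| .$$

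The restrictions to the $N$ children are independent. By orthogonality, $\sum_\nu\operatorname{Var}(g_{i,\nu})\le\operatorname{Var}(\mathbf 1_{F_i})\le1/4$. Averaged over $\nu$, the subtracted sum is at most $D/(2\sqrt N)\le\varepsilon/2$. ∎

For an edge $e$, let $X_e(\omega)$ be the number of values $h$ for which $(\omega,h)$ is up. Define
$$Z_e(\omega)=\Lambda+\tau+S-X_e(\omega).$$
If exactly the copies above some position are up, then $Z_e$ is that position.

**Lemma 8.** *In an unexposed state there are intervals $J_e\subseteq[0,\Lambda]$, of total length at most $\Lambda$, such that $\mathbb E_\omega\operatorname{dist}(Z_e,J_e)\le1/\tau$ for every edge $e$.*

*Proof.* First we show that no class of an edge $e$ with slack $\Lambda$ at its end $c$ is heavy at $c$. Use induction on the number of vertices on $c$'s side of $e$. Every other edge at $c$ has a class of mass one with slack $\Lambda$ at its far end. By induction this class is not heavy there, so it is heavy at $c$. A heavy class of $e$ with slack $\Lambda$ would therefore expose the state.

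It follows that every edge has a heavy class at each end. Let $s(e,c)$ be the largest slack at $c$ of a class of $e$ heavy at $c$. Since the state is unexposed, $\sum_{e\ni c}s(e,c)\le\Lambda-1$. Define
$$J_e=\big[\,\Lambda-1-s(e,\mathrm{high}),\ \ s(e,\mathrm{low})\,\big].$$

Classes strictly above the right endpoint have down mass less than $\varepsilon$. Classes at or below the left endpoint have up mass less than $\varepsilon$. No class of mass one has both properties, so $J_e$ is nonempty. The tree $H$ has $D+1$ vertices, so the total length is at most $(D+1)(\Lambda-1)-D(\Lambda-1)<\Lambda$.

The distance from $Z_e(\omega)$ to $J_e$ is at most the number of these exceptional down or up copies with script $\omega$. There are at most $\Lambda+4\tau+1$ positions, so its mean is at most $1/\tau$. ∎

We may assume that the expected cost of the run is at most $D\tau$, since otherwise (4) below is immediate. By Lemma 7, the probability that some epoch is exposed throughout is at most $2D\tau/(\varepsilon\ell)$.

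In epoch $t=0,\dots,\tau$, sample the state at the first unexposed probe node. If there is none, use the last probe node and put $J_e=\{0\}$. Fix an edge, and write $X_t,Z_t,J_t$ for its sampled values. The $Z_t$ are bounded independently of $\ell$. For large $\ell$ we therefore have $\mathbb E\operatorname{dist}(Z_t,J_t)\le2/\tau$.

Let $\hat Z_t$ be the projection of $Z_t$ onto $J_t$, and let $s_t$ be the $t$-th increment of $S$. The expected cost on this edge is at least
$$\mathbb E\sum_{t=1}^\tau|X_t-X_{t-1}|\ \ge\ \mathbb E\sum_{t=1}^\tau\big|s_t-(\hat Z_t-\hat Z_{t-1})\big|-4 .$$

Introduce an auxiliary counter. Let $b_0$ be uniform on $\{0,\dots,W\}$ and independent of everything else. Let $b_t$ be $b_{t-1}+s_t$ clipped to $[0,W]$, and put $\pi_t=2b_t/W-1\in[-1,1]$. We use two facts.

1. Given $\omega$, $b_0$ and the path before step $t$, the increment $s_t$ is uniform, while $\hat Z_{t-1}$ and $b_{t-1}$ are fixed.
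2. Given the path, the intervals $J_t$ are fixed and the increments are independent and uniform. Hence each $b_t$ is uniform.

These facts give
$$\mathbb E[\pi_ts_t]=\frac2W\Pr(b_t\ne b_{t-1})=\frac4{3(W+1)}$$
and
$$\mathbb E\big[\hat Z_{t-1}(\pi_t-\pi_{t-1})\big]=\frac2{3W}\,\mathbb E\big[\hat Z_{t-1}(\mathbf 1_{b_{t-1}=0}-\mathbf 1_{b_{t-1}=W})\big]\ge-\frac{2\,\mathbb E|J_{t-1}|}{3W(W+1)},$$
where $|J|$ denotes length. Since $|\pi_t|\le1$, summation by parts gives
$$\sum_t\big|s_t-(\hat Z_t-\hat Z_{t-1})\big|\ge\sum_t\pi_ts_t+\sum_t\hat Z_{t-1}(\pi_t-\pi_{t-1})-2\Lambda .$$

Sum over the $D$ edges and use $\sum_e|J_e|\le DW$. The expected cost of the run is at least
$$\frac{2D\tau}{3(W+1)}-D(2\Lambda+4).\tag{4}$$

Repeating independent runs removes any additive constant. By (3), (4) and Yao's principle, letting $\tau\to\infty$ gives a randomized ratio of at least $DW/(W+1)$. Let $W\to\infty$ and apply Lemma 6. ∎

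## E. Proof of Theorem 5

We first show that the catalog can force two bits to be equal, and then analyze the resulting game.

A *blend* is a family $f$ of maps $A_\sigma^2\to A_\sigma$, one per type, such that $(f(a_i,b_i))_i\in R$ for every rule $R$ and all $a,b\in R$. Two blends are *adjacent* if this remains true when each position may use either of them. A *left* blend depends only on its first argument, and a *right* blend only on its second. The two projections are examples.

**Lemma 9.** *If $\Gamma$ is finite and $m=\infty$, no path of adjacent blends joins a left blend to a right blend.*

*Proof.* Suppose $f_0,\dots,f_d$ is such a path, with $d\ge1$. In a conflict, regard units that share a constraint as being at distance one. Suppose every unit of a constraint $c$ is at distance at least $d$ from the units of a constraint $c'$. Let $x$ satisfy all constraints but $c$, and let $z$ satisfy all but $c'$. Give each unit $v$ the state
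$$f_{\min(d,\operatorname{dist}(v,c'))}(x_v,z_v).$$

This satisfies $c'$ because $f_0$ is a left blend, and $c$ because $f_d$ is a right blend. It satisfies all other constraints by adjacency. That is impossible, so conflicts have bounded diameter.

By Lemma 2, every conflict is the image of a tree conflict. In a tree conflict, each branch at a unit excludes a state that no other branch excludes. So each unit lies in at most $q$ constraints. Arities and diameters are also bounded, which gives $m<\infty$, a contradiction. ∎

The *equality game* has bits $x_1,\dots,x_k$ with flipping costs $w_1,\dots,w_k$. Each request requires two bits, or a bit and a constant, to be equal.

Represent bit $i$ by a group of $Q=\sum_\sigma|A_\sigma|^2$ units $(i,\sigma,a,b)$, each with switching cost $w_i$. The state of a group is a family of maps $A_\sigma^2\to A_\sigma$. Represent the constant 0 by a group in which units differing only in $b$ are identified. For the constant 1, identify units differing only in $a$.

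To request equality of groups $i$ and $j$, post at price $\infty$ all constraints
$$R\big((h_1,\sigma_1,a_1,b_1),\dots,(h_r,\sigma_r,a_r,b_r)\big),\qquad R\in\Gamma,\quad a,b\in R,\quad h_1,\dots,h_r\in\{i,j\}.$$
They hold exactly when the two states are adjacent blends.

Read a bit as 0 if the state of its group is a blend connected to a left blend, and as 1 otherwise. By Lemma 9, an online algorithm for the catalog then plays the equality game at no greater cost. An offline solution of the game is simulated with the two projections, at most $Q$ times its cost plus a constant. The fleet has at most $Q(k+2)$ units. Theorem 5 therefore follows from the next two lemmas.

**Lemma 10.** *The deterministic ratio of the equality game, in the worst case over flipping costs, is at least $2^k-1$.*

*Proof.* Let $w_i=N^i$ with $N$ large. When the algorithm is at $x$, request equality of bit 1 and the first bit that differs from it. If there is no such bit, use the constant $1-x_1$. The algorithm must move.

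Let $y^i(x)$ have its first $i$ bits equal to $1-x_i$ and agree with $x$ elsewhere. It meets the request. Indeed, if the other requested bit has index at most $i$, both bits equal $1-x_i$. Otherwise $x_i=x_1$, and both sides equal $1-x_1$.

Keep $2^{i-1}$ offline schedules at $y^i(x)$ for each $i$, making $2^k-1$ in all. Suppose the highest bit that the algorithm flips is $h$. Schedules with $i>h$ stay where they are. Among the rest, $2^{h-1}-1$ have the old value $x_h$ in bit $h$, and $2^{h-1}$ now need that value. So one schedule flips bit $h$, and all other changes are in lower bits.

The total offline cost of this update is $(1+o(1))w_h$ as $N\to\infty$. Hence $(2^k-1)\mathrm{OPT}\le(1+o(1))\mathrm{ALG}+O(1)$, and $\mathrm{ALG}$ is unbounded. ∎

**Lemma 11.** *The randomized ratio of the equality game, in the worst case over flipping costs, is at least $(k+1)/2$.*

*Proof.* Let $w_1=1$ and $w_{i+1}=(N+1)w_i/2$. Asymptotic notation refers to $N\to\infty$ with $k$ fixed. We define a random *round* of level $i$ with two *ports* $P,P'$, which are higher bits or constants.

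- At level 1, a fair coin selects the request $x_1=P$ or $x_1=P'$.
- At level $i+1$, a fair coin selects the ports $(P,x_{i+1})$ or $(x_{i+1},P')$. Then $N$ independent rounds of level $i$ are played with those ports.

The input is a long sequence of level-$k$ rounds with ports 0 and 1.

*Online cost.* Suppose the ports are frozen at different values, and the algorithm may quit a level-$i$ round at any time by paying $w_i$. We claim that its expected cost is at least
$$a_i=\frac{w_i}2\Big(\frac N{N+1}\Big)^{i-1}.$$
At level 1, the request is violated with probability $1/2$, which proves the claim.

At level $i+1$, the selected ports differ with probability $1/2$. In that case treat a flip of $x_{i+1}$ as quitting, since it has the same price. Split this price as $w_i+(N-1)w_i/2$. Assign $w_i$ to the subround in progress and $w_i/2\ge a_i$ to each later one. By induction every subround is charged at least $a_i$ in expectation. The round therefore costs at least $Na_i/2=a_{i+1}$.

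*Offline cost.* With equal frozen ports, any number of level-$i$ rounds costs $O(w_i)$: set bits $1,\dots,i$ to the common value. With different frozen ports, we claim that $M$ rounds cost at most
$$(1+o(1))\,\frac{Mw_i}{i+1}+O(w_i)$$
in expectation, from any start. This is clear for $i=1$.

At level $i+1$, put $w=w_{i+1}$ and $\kappa=2w/(i+1)$. Choose $x_{i+1}$ in each round using only the coins of that level. By induction, a round costs at most $(1+o(1))\kappa$ if the selected ports differ, and $o(w)$ otherwise. Up to these errors, we face a two-state problem with switching cost $w$, where each round charges $\kappa$ to a random state.

Let $V_0,V_1$ be the least costs of ending in the two states. Charging state 0 replaces $V_0$ by $\min(V_0+\kappa,V_1+w)$, and symmetrically for state 1. So $V_0-V_1$ is a clipped random walk on the $i+2$ points $-w,-w+\kappa,\dots,w$.

Its stationary law is uniform, and starting from that law changes the cost by $O(w)$. The sum $V_0+V_1$ grows by $\kappa$ unless the walk is clipped, which has probability $1/(i+2)$. The optimum per round is therefore
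$$\frac\kappa2\cdot\frac{i+1}{i+2}=\frac w{i+2},$$
which proves the claim.

At level $k$, the ratio of the online and offline bounds tends to $(k+1)/2$. Yao's principle completes the proof. ∎

## F. Proof of Theorem 6

We first list the conflicts, and then embed DCM.

In the hybrid catalog, with or without breakers, turn on only the units that are forced to be on. This assignment fails only if the constraints contain one of the following:

- $\{x=1,\ x=0\}$, of weight 3;
- $\{y=1,\ y=0\}$, of weight 4;
- $\{x=1,\ x\le y,\ y=0\}$, of weight 5;
- $\{x=1,\ x'=1,\ x+x'\le1\}$, of weight at most 4.

This gives rows 1, 2, 3 and 5.

For row 4, turn off only the units that are forced to be off. The heaviest possible failure consists of one demand, $a$ feed constraints and $ab$ constraints $y=0$. On distinct units this is a conflict of weight $1+2a(b+1)$.

The last two rows have the arbitrarily large conflicts
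$$x_1=0,\quad x_1+x_2\ge1,\quad x_2+x_3\le1,\quad\dots,\quad x_{2\ell-1}+x_{2\ell}\ge1,\quad x_{2\ell}=0$$
and
$$x_1=1,\quad x_1\le y_1\le x_2\le\dots\le y_\ell,\quad y_\ell=0 .$$
Theorems 2, 3 and 5 now give the table.

In DCM, at least $\lceil a(t)\rceil$ servers must be active in slot $t$, and servers and generators have start-up costs. With $X$ servers and $Y$ generators active, the operating cost in [1] is
$$\psi=c_mY+\min(p,c_o)\,d_t(X)+(p-c_o)^+\,[d_t(X)-LY]^+ .$$
Here $p$ is the grid price, $L$ is the capacity of a generator, and $c_m,c_o$ are its running costs. The power demand $d_t$ is nonnegative, increasing and convex.

Assign server $i$ the interval $[d_t(i-1),d_t(i)]$. Assign $[0,d_t(0)]$ to a fictitious server that is always on. Assign generator $j$ the interval $[(j-1)L,jL]$, regarding generators beyond the fleet as always off. Let $e_{ij}$ be the length of the overlap of the two intervals, and consider the cost
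$$c_m\sum_jy_j+\min(p,c_o)\sum_{i,j}e_{ij}x_i+(p-c_o)^+\sum_{i,j}e_{ij}\,x_i(1-y_j).\tag{5}$$

Apart from a nonnegative constant that every schedule pays, (5) is a sum of priced hybrid constraints. We also post the demands $x_i=1$ for $i\le\lceil a(t)\rceil$.

When the active servers and the active generators form prefixes, (5) equals $\psi$. For any other state with the same counts, convexity gives $\sum e_{ij}x_i\ge d_t(X)$, while $\sum e_{ij}x_iy_j\le LY$. So (5) is at least $\psi$.

The start-up cost of the counts is at most that of the individual units, with equality for prefixes. Hence the two offline optima agree up to an additive constant, and the counts produced by METER are 4-competitive for DCM. ∎
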